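\documentclass[aps,preprint,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Extension of Br\'ezin and Zee's spectral correlator to convex interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beenakker's rule, that the smoothed correlator of repelling levels is the inverse
of the interaction kernel, is proved together with a central limit theorem for
convex, decreasing, locally integrable interactions $g$ in two regimes. The first
includes the Riesz gas $g\propto|t|^{-s}$, $0<s<1$, at $\beta\propto N^{-s}$. There
the potential need only be continuous and the contact set may consist of any
finite number of bands, provided the equilibrium density is positive almost
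everywhere on them and lies in $L^q$ for some $q>1/(1-s)$. The second includes
fixed $\beta$ and logarithmic repulsion. It requires $t^2g''=O(1+|g|)$ at the
origin and a single band, inside which the potential is $C^2$ and the density is
positive and continuous. No edge behaviour is prescribed.
\end{abstract}
\maketitle

\section{Introduction}

How strongly does a linear statistic $F=\sum_if(\lambda_i)$ of $N\gg1$ repelling
levels fluctuate? We study this question for the distribution
\begin{equation}
P=Z^{-1}e^{-\beta W},\qquad
W=\sum_{i<j}g(\lambda_i-\lambda_j)+N\sum_iV(\lambda_i).\label{P}
\end{equation}
The choice $g(t)=-\ln|t|$ gives the Wigner-Dyson ensembles of random-matrix
theory. The choice $g(t)=|t|^{-s}/s$ gives the Riesz gas, in which the interaction
of neighbours is comparable to the temperature when $\beta\propto N^{-s}$. The
answer is encoded in the correlator $K_2$, defined by
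$\Var F=-\iint f(x)f(y)K_2(x,y)\,dx\,dy$.

For logarithmic repulsion and a spectrum that fills one interval $(a,b)$,
Beenakker \cite{Bee94}, extending a result of Br\'ezin and Zee \cite{BZ} (see also
Ref.~\cite{AJM}), obtained the large-$N$ limit
\begin{equation}
K_2(x,y)=\frac{1}{\beta\pi^2(x-y)^2}\,
\frac{\frac12(a+b)(x+y)-ab-xy}{[(x-a)(b-x)(y-a)(b-y)]^{1/2}},\qquad x\ne y.
\label{BZ}
\end{equation}
He also argued that for any other interaction the correlator is found by inverting
the interaction kernel on the spectrum. The argument exchanges the limit
$N\to\infty$ with a functional derivative, and this step needs justification.

For the logarithm, Eq.~(\ref{BZ}) and the accompanying central limit theorem were
proved by Johansson \cite{Joh}. The hypotheses were later relaxed
\cite{BG1,BLS,LLW}, and analytic perturbations of the interaction were included
\cite{BGK}. With several bands the rule fails in general at fixed $\beta$, because
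the band populations are integers with fluctuations of order one
\cite{Pas,Shc,BG2}.

Less is known for interactions with a different singularity. For the Riesz gas on
an interval the covariance has been calculated by non-rigorous methods
\cite{FMS,Bee23,LDS,For}. Boursier \cite{Bou} proved a quantitative central limit
theorem for the Riesz gas on the circle, which has no edges and no potential.
Peilen and Serfaty \cite{PS} treat confined Riesz gases in any dimension. They
assume a smooth potential, a connected support with regular boundary, and test
functions supported in the bulk. Their central limit theorem needs a free-energy
estimate, which they establish for small $s$ on small mesoscopic scales.

In this paper we prove the inverse-kernel rule on the macroscopic scale, for
general convex interactions and for test functions with one square-integrable
derivative. Theorem~\ref{T1} concerns a range of temperatures with $\beta\to0$
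that contains the Riesz scaling for every $0<s<1$. It allows continuous potentials
and several bands, under integrability and positivity conditions on the
equilibrium density. Theorem~\ref{T2} includes fixed $\beta$, under a mild bound
on $g''$. It concerns a single band with a $C^2$ potential and a positive
continuous density in its interior, and it contains Eq.~(\ref{BZ}) as a special
case. In both theorems we bound the variance separately from above and from below.
The Gaussian law follows from the fact that the two bounds meet.

\section{Method of matching bounds}

\subsection{Statement of the results}

The following assumptions hold throughout.
\begin{enumerate}
\item[(i)] The interaction $g$ is even and locally integrable. On $(0,\infty)$ it
is $C^2$, with $g'<0\le g''$.
\item[(ii)] The levels lie in a closed interval $I$, on which $V$ is continuous.
If $I$ is unbounded, $V(x)/|x|\to\infty$ as $|x|\to\infty$.
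\item[(iii)] The sequence $\beta=\beta_N$ is bounded, and $N\beta/\ln N\to\infty$.
\item[(iv)] The equilibrium measure has a density. That is, there are a
probability density $\rho$ with compact support in $I$ and a constant $\ell$ such
that $\zeta=g*\rho+V-\ell$ is non-negative on $I$ and zero on the support of
$\rho$.
\end{enumerate}
The compact set $S=\{\zeta=0\}$ is called the contact set. Test functions $f$ are
real, of at most polynomial growth, and locally absolutely continuous with
$f'\in L^2_{\rm loc}$. We put $\xi_f=\sqrt\beta\,(F-\av{F})$, where the brackets
denote the average over Eq.~(\ref{P}).

The energy of a charge density $\nu$ is $\|\nu\|_g^2=\iint g(x-y)\nu(x)\nu(y)\,dx\,dy$.
If $\nu=-u'$ with $u$ of compact support, it equals
\begin{equation}
\E(u)=\int_0^\infty\!dr\,g''(r)\int\!dz\,[u(z+r)-u(z)]^2+2|g'(\infty)|\,\|u\|_2^2 ,
\label{E}
\end{equation}
as follows from Eq.~(\ref{tri}) below. We use Eq.~(\ref{E}) to define $\E$ on
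$L^2(\mathbb R)$. The kernel can be inverted either on the neutral charges carried
by $\rho$ or on those carried by $S$:
\begin{align}
\sigma_-^2(f)&=\sup\Big\{2\!\int\! f\nu-\|\nu\|_g^2:\
\nu=\varphi\rho,\ \varphi\text{ bounded},\ \int\!\nu=0\Big\},\label{sm}\\
\sigma_+^2(f)&=\sup\Big\{2\!\int\! f'u-\E(u):\
u\in L^2(\mathbb R)\text{ locally constant outside }S\Big\}.\label{sp}
\end{align}
Clearly $\sigma_-\le\sigma_+$, and $\sigma_+$ depends on $V$ only through $S$.

\begin{theorem}\label{T1}
Suppose that $\beta\to0$ and that, for some $q>1$,
\begin{equation}
\rho\in L^q,\qquad
\sup_N\ \beta\int_0^1 r\,g''(r)\min(1,Nr)^{1-1/q}\,dr<\infty.\label{temp}
\end{equation}
Then
\begin{equation}
\sigma_-^2(f)\le\liminf\beta\Var F\le\limsup\beta\Var F\le\sigma_+^2(f).\label{two}
\end{equation}
If $\sigma_-(f)=\sigma_+(f)$, then $\xi_f$ converges in distribution, and with all
moments, to a centred Gaussian of variance $\sigma_+^2(f)$. This equality holds
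for every $f$ if $S$ is a finite union of intervals of positive length and
$\rho>0$ almost everywhere on $S$.
\end{theorem}

For the Riesz gas with $0<s<1$, condition (\ref{temp}) says that
$\beta=O(N^{-s})$ and that $\rho\in L^q$ for some $q>1/(1-s)$.

\begin{theorem}\label{T2}
Suppose that $t^2g''(t)\le C(1+|g(t)|)$ for $0<t<1$ and that $S=[a,b]$. Suppose
that on the open interval $(a,b)$ the potential is $C^2$ and $\rho$ is positive
and continuous. Then for every test function $\xi_f$ converges in distribution,
and with all moments, to a centred Gaussian of variance $\sigma_+^2(f)$.
\end{theorem}

\subsection{Preliminaries}

We call an event negligible if its probability is $O(N^{-k})$ for every $k$. For a
finite configuration $X$ let $\Phi_X(x)=\sum_{\lambda\in X}g(x-\lambda)+NV(x)$. By
Jensen's inequality, the conditional density of one level, given the configuration
$X$ of the others, is at most
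\begin{equation}
\exp\Big(-\beta\Phi_X(x)+\beta\!\int\!\Phi_X\chi+\int\!\chi\ln\chi\Big),\label{jen}
\end{equation}
where $\chi$ is any bounded probability density of compact support in $I$.

Since $g$ is a Lipschitz function plus a non-negative integrable one,
$g(x-\lambda)-g*\chi(\lambda)\ge-C(1+|x|)$ uniformly in $\lambda$. So (\ref{jen})
is at most $Ce^{-\beta N|x|}$ for large $|x|$. Conditioning all levels to lie in a
large compact interval therefore changes neither the limit law of $\xi_f$ nor the
limits of its moments. \emph{From now on $I$ is compact.}

Let $D=|I|+1$ and $c=2|g'(D)|$. Continue $g''$ beyond $D$ as a non-negative
continuous function of bounded support with integral $|g'(D)|$ over $(D,\infty)$,
and add a constant to $g$ so that it vanishes at infinity. This changes neither
$P$ nor $\sigma_\pm$. Now $g>0$ on $[-D,D]$, and
$g(t)=\int_0^\infty g''(r)(r-|t|)_+dr$. Equivalently,
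\begin{equation}
g(x-y)=\int 1_B(x)1_B(y)\,d\omega(B),\qquad
B=(z,z+r],\quad d\omega=g''(r)\,dr\,dz.\label{tri}
\end{equation}
Write $J(t)=g''(|t|)$, and note that $\int t^2J\,dt<\infty$. For $M\ge2$ let $\E_M$
be the form (\ref{E}) with $J$ replaced by the bounded continuous kernel
$J_M(t)=J(t)\min\{1,(M|t|-1)_+\}$. The terms with $r>D$ give
\begin{equation}
\E(u)\ge\E_M(u)\ge c\|u\|_2^2\qquad\text{if $u$ vanishes outside $I$.}\label{coer}
\end{equation}
Let $S_\epsilon$ be the closed $\epsilon$-neighbourhood of $S$ in $I$. Define
$\sigma_M^2(f)$ by Eq.~(\ref{sp}) with $\E_M$ and $S_{1/M}$ in place of $\E$ and
$S$.

\begin{lemma}\label{Lapp}
(a) $\sigma_M\downarrow\sigma_+$ as $M\to\infty$.
(b) If $S$ is a finite union of intervals of positive length, the supremum
(\ref{sp}) may be restricted to $u$ with $u'\in C_c^\infty(\operatorname{int}S)$.
If moreover $\rho>0$ almost everywhere on $S$, then $\sigma_-=\sigma_+$.
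\end{lemma}

\begin{proof}
(a) The maximizers $u_M$ are bounded in $L^2$ by Eq.~(\ref{coer}). A weak limit
point $u$ is locally constant outside $S$. Weak lower semicontinuity gives
$\lim\sigma_M^2\le2\int f'u-\E_{M'}(u)$ for each $M'$. Let $M'\to\infty$.

(b) Let $\E(u)<\infty$. After subtracting a function of the restricted class we
may assume that $u=0$ outside $S$. Multiplication by a smooth cutoff keeps $\E$
finite, since $\int t^2J<\infty$. So $u$ is a finite sum of pieces of finite
energy, each supported in one band and vanishing near one of its ends. Translate
each piece slightly towards that end and mollify it. Both operations converge in
$\E$, by Plancherel's theorem and dominated convergence. Finally, if $\nu=-u'$ is
smooth, put $\nu_n=\nu1_{\rho>1/n}$. Then $\nu_n-\rho\int\nu_n$ is admissible in
Eq.~(\ref{sm}) and converges to $\nu$ in $L^1$ and in energy.
\end{proof}

We shall need ensembles with $n=N+O(1)$ levels in the same potential $NV$, and
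ensembles \emph{tilted by $h$}, in which $W$ is replaced by $W-\sum_ih(\lambda_i)$.
The next lemma is a standard law of large numbers.

\begin{lemma}\label{Llln}
Let $n=N+O(1)$ and let the tilts $h=h_N$ be uniformly bounded.
(a) The empirical measure $\mu_N$ leaves a given weak neighbourhood of $\rho$ with
negligible probability.
(b) If $k(x,y)$ is continuous for $x\ne y$ and $|k|\le Cg(x-y)$, then
$N^{-2}\langle\sum_{i\ne j}k(\lambda_i,\lambda_j)\rangle\to\iint k\rho\rho$.
(c) The event that some level lies outside $S_\epsilon$ is negligible.
\end{lemma}

\begin{proof}
The functional $H(\mu)=\frac12\|\mu\|_g^2+\int Vd\mu$ satisfies
$H(\mu)-H(\rho)=\frac12\|\mu-\rho\|_g^2+\int\zeta\,d\mu$. By Eq.~(\ref{coer}),
$\rho$ is its only minimizer. Jensen's inequality, with independent levels drawn
from a normalized truncation of $\rho$, gives $\ln Z\ge-\beta N^2[H(\rho)+o(1)]$.
Hence $W/N^2$ exceeds $H(\rho)+t$ with probability at most $e^{-\beta N^2[t-o(1)]}$,
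uniformly in $t>0$.

Let $H_R$ be the functional with the continuous kernel $g_R=\min(g,R)$. Then
\[
N^{-2}W\ge H_R(\mu_N)+N^{-2}\sum_{i<j}(g-g_R)(\lambda_i-\lambda_j)-o(1).
\]
On a closed set of probability measures that omits $\rho$, compactness gives
$\inf H_R>H(\rho)$ for large $R$. This proves (a). The average of the second term
on the right is then at most $H(\rho)-H_R(\rho)+o(1)$, which is small for large
$R$. Part (b) follows on applying (a) to the bounded function $kg_R/g$.

For (c), choose $\delta>0$ with $\zeta\ge3\delta$ outside $S_\epsilon$. Take
$\chi\propto\min(\rho,1)$, so that $g*\chi$ is continuous. If $\mu_N$ is close to
$\rho$, then $\int\Phi_X\chi\le N(\ell+\delta)$. Also $\Phi_X\ge N(\ell+2\delta)$
outside $S_\epsilon$, because $g_R*\rho=g*\rho$ there for $R=g(\epsilon)$. So
(\ref{jen}) is at most $Ce^{-\beta N\delta}$ outside $S_\epsilon$. The tilt affects
only $C$.
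\end{proof}

Lower bounds and the Gaussian law both come from a form of Stein's method, which
was applied to log-gases and Riesz gases in Refs.~\cite{LLW,Bou}. We say that $f$
\emph{admits scores of variance $v$} if for every $\delta>0$ there are real random
variables $T=T_N$ with
\begin{equation}
\limsup\av{T^2}\le v+\delta,\qquad
\limsup\big|\av{T\Theta(\xi_f)}-v\av{\Theta'(\xi_f)}\big|\le\delta\sup|\Theta'|,
\label{score}
\end{equation}
for $\Theta(y)=y$ and for each $\Theta(y)=e^{ity}$.

\begin{lemma}\label{Lstein}
If $f$ admits scores of variance $v$, then $\liminf\langle\xi_f^2\rangle\ge v$. If
also $\limsup\langle\xi_f^2\rangle\le v$, then $\xi_f$ converges in distribution to
a centred Gaussian of variance $v$.
\end{lemma}

\begin{proof}
We have $0\le\langle(\xi_f-T)^2\rangle\le\langle\xi_f^2\rangle-v+3\delta+o(1)$,
which proves the first claim. Under the second hypothesis we may replace $\xi_f$
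by $T$ in the derivative $i\langle\xi_fe^{it\xi_f}\rangle$ of
$\phi_N(t)=\langle e^{it\xi_f}\rangle$, with an error of at most
$\sqrt{3\delta}+o(1)$. Thus $\phi_N'+vt\phi_N\to0$, pointwise and boundedly on
compact sets. Integration gives $\phi_N(t)\to e^{-vt^2/2}$.
\end{proof}

\subsection{Upper bound by alternation}

We use the discrete Pr\'ekopa-Leindler inequality of Klartag and Lehec \cite{KL},
in the form of Ref.~\cite[Theorem 1.2]{HKS}. If four non-negative functions on
$\mathbb Z^m$ satisfy
\[
w_1(x)w_2(y)\le w_3\big(\lfloor\tfrac{x+y}{2}\rfloor\big)\,
w_4\big(\lceil\tfrac{x+y}{2}\rceil\big)\quad\text{for all }x,y,
\]
then $\sum w_1\sum w_2\le\sum w_3\sum w_4$. Let $Z_n$ denote the integral of
$e^{-\beta W}$ over $I^n$.

\begin{lemma}\label{Lalt}
For the ensemble restricted to $S_{1/M}$, with any continuous tilt,
\begin{equation}
\av{e^{t\xi_f}}\av{e^{-t\xi_f}}\le\exp[t^2\sigma_M^2(f)+\beta C_M].\label{dom}
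\end{equation}
On $I$ the same holds with $\|f'\|_2^2/c$ in place of $\sigma_M^2(f)$. Moreover,
\begin{equation}
\alpha_n\equiv Z_nZ_{n+2}/Z_{n+1}^2\le(n+2)/(n+1).\label{alpha}
\end{equation}
\end{lemma}

\begin{proof}
Put the levels on distinct sites of a fine grid, and encode a configuration by its
counting function. The two rounded averages of the counting functions of $X$ and
$X'$ belong to configurations $X^-$ and $X^+$. These are obtained by merging $X$
with $X'$ and dealing out the levels alternately. The total one-body energy is
unchanged by this operation.

Let $k,k',k^\pm$ be the numbers of levels in an interval $B$. Then
$k+k'=k^++k^-$ and $|k^+-k^-|\le1$. By Eq.~(\ref{tri}) the pair energy of $X$ is
$\int\binom k2d\omega$, so
\[
W(X)+W(X')-W(X^+)-W(X^-)=\tfrac14\int\big[(k-k')^2-(k^+-k^-)^2\big]d\omega .
\]
The integrand is non-negative, so the integral can only decrease when $J$ is
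replaced by $J_M$. The right-hand side is therefore at least $\frac14\E_M(d)-C_M$.
Here $d$ is the counting function of $X$ minus that of $X'$, both having $N$
levels, and $C_M=\frac14\int_0^\infty(r+D)J_M\,dr$.

The function $d$ is locally constant outside $S_{1/M}$, and
$F(X)-F(X')=-\int f'd$. Hence
\[
t\sqrt\beta\,[F(X)-F(X')]-\tfrac14\beta\E_M(d)\le t^2\sigma_M^2(f).
\]
Apply the discrete inequality to $w_{1,2}=e^{-\beta W\pm t\sqrt\beta F}$ and to
$w_3=w_4\propto e^{-\beta W}$, all set to zero on vectors that do not encode
$N$-level configurations. As the mesh tends to zero the Riemann sums give
Eq.~(\ref{dom}). On $I$ use Eq.~(\ref{coer}) instead of the definition of
$\sigma_M$.

If $X$ and $X'$ have $n$ and $n+2$ levels, then $X^\pm$ have $n+1$ each, and the
energy again does not increase. So $Z_n/n!$ is log-concave in $n$, which is
Eq.~(\ref{alpha}).
\end{proof}

The left-hand side of Eq.~(\ref{dom}) is at least $1+t^2\langle\xi_f^2\rangle$, and
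each of its factors is at least $1$. For bounded $\beta$ we conclude that, on $I$,
\begin{equation}
\av{e^{t\xi_f}}\le Ce^{t^2\|f'\|_2^2/c},\qquad
\av{\xi_f^2}\le C\|f'\|_2^2 .\label{sub}
\end{equation}
In particular, convergence in distribution implies convergence of all moments.

If $\beta\to0$, we take $N\to\infty$, then $t\to0$, then $M\to\infty$ in
Eq.~(\ref{dom}). In view of Lemmas \ref{Lapp}(a) and \ref{Llln}(c), this proves the
upper bound in Eq.~(\ref{two}).

\subsection{Lower bound by insertion}

To finish the proof of Theorem~\ref{T1} it suffices, by Lemmas \ref{Lapp}(b) and
\ref{Lstein}, to show that $f$ admits scores of variance $\sigma_-^2(f)$. We build
them by removing a level and inserting it elsewhere. This involves no derivative
of $V$, and it can carry a level across a gap.

Let $\av{\cdots}_n$ be the average over $n$ unordered levels $X$, and let $X^i$ be
$X$ without $\lambda_i$. Define the insertion density
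$p_X(x)=(Z_{N-1}/Z_N)e^{-\beta\Phi_X(x)}$ for $x\in I$.

\begin{lemma}\label{Lins}
Under the hypotheses of Theorem~\ref{T1}, let $n=N-1$ or $N-2$. For continuous
$\chi$ and $L\ge2$,
\[
\av{\Big|\int\!\chi p_X-\int\!\chi\rho\,\Big|}_n\to0,\qquad
\limsup\av{\int(p_X-L)_+}_n\le\frac{C}{\ln L}.
\]
\end{lemma}

\begin{proof}
We first work with $\hat p_X=(Z_n/Z_{n+1})e^{-\beta\Phi_X}$. By definition of the
ensemble,
\begin{equation}
\av{\Psi(\lambda_1,X^1)}_{n+1}=\av{\int\!\hat p_X(x)\Psi(x,X)\,dx}_n\label{gnz}
\end{equation}
for any $\Psi$. (This is the canonical version of the Georgii-Nguyen-Zessin
identity \cite{NZ}.) From Eq.~(\ref{alpha}) and Jensen's inequality,
\[
\ln\frac{Z_n}{Z_{n+1}}\le\ln2-\ln\av{\int\! e^{-\beta\Phi_X}}_{n+1}
\le\ln2+\int\!\rho\ln\rho+\beta\av{\int\!\Phi_X\rho}_{n+1}.
\]
Taking $\Psi=\ln\hat p$ in Eq.~(\ref{gnz}) therefore gives
\[
\av{\int\!\hat p_X\ln\hat p_X}_n\le C+\frac{\beta\av{\Delta}_{n+1}}{n+1},\qquad
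\Delta=(n+1)\!\int\!\Phi_X\rho-\sum_i\Phi_{X^i}(\lambda_i).
\]

We bound $\Delta$ by an estimate of Lieb-Oxford type (compare Ref.~\cite{HS}). Let
$U=g*\rho\ge0$. Use $V\ge\ell-U$, $\int V\rho=\ell-\|\rho\|_g^2$ and
$N-1\le n+1\le N$ to obtain
\begin{align*}
\Delta&\le2N\sum_iU(\lambda_i)-N^2\|\rho\|_g^2-\sum_{i\ne j}g(\lambda_i-\lambda_j)+CN\\
&=\int\big[2km-m^2-k(k-1)\big]d\omega+CN,
\end{align*}
where $k$ is the number of levels in $B$ and $m=N\int_B\rho$. The integrand is at
most $2m1_{k\ge1}$, because $k(k-1)-2(k-1)m+m^2\ge(k-1-m)^2$ for $k\ge1$. For fixed
$r$ the set of $z$ with $k\ge1$ has measure at most $Nr$. By H\"older's inequality,
\[
\int m1_{k\ge1}\,dz\le Nr\min\big\{1,(Nr)^{1-1/q}\|\rho\|_q\big\}.
\]
Hypothesis (\ref{temp}) now shows that $\langle\int\hat p_X\ln\hat p_X\rangle_n\le C$.
Hence $\langle\int(\hat p_X-L)_+\rangle_n\le C/\ln L$.

Next let $\chi\ge0$ and $A=\int\chi\min(\hat p_X,L)$. By Eq.~(\ref{gnz}) and
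Lemma~\ref{Llln}(a), $\av{A}_n\ge\int\chi\rho-C/\ln L-o(1)$. Since
$e^{-\beta g}\ge1-\beta g$,
\begin{align*}
\av{A^2}_n-CL^2\beta
&\le\av{\iint\chi(x)\chi(y)\hat p_X(x)\hat p_X(y)e^{-\beta g(x-y)}}_n\\
&=\alpha_n\av{\chi(\lambda_1)\chi(\lambda_2)}_{n+2}.
\end{align*}
The last average tends to $(\int\chi\rho)^2$. With Eq.~(\ref{alpha}) we find
$\limsup\langle(A-\int\chi\rho)^2\rangle_n\le C/\ln L$. Letting $L\to\infty$ proves
the lemma for $\hat p$. The choice $\chi=1$ also shows that $\alpha_n\to1$. This
suffices, because $p=\hat p$ for $n=N-1$ and $p=\hat p/\alpha_n$ for $n=N-2$.
\end{proof}

Given $\delta>0$, choose $\varphi$ in Eq.~(\ref{sm}) such that
$\int f\varphi\rho=\|\varphi\rho\|_g^2$ is within $\delta/2$ of $\sigma_-^2(f)$.
(Rescale an approximate maximizer.) Define
\begin{gather}
\theta_X=\min(p_X,L),\qquad
\nu_X(x)=\theta_X(x)\int\theta_X(y)[\varphi(x)-\varphi(y)]\,dy,\label{nu}\\
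T=\frac{1}{N\sqrt\beta}\sum_iT_i,\qquad
T_i=\frac{\nu_{X^i}(\lambda_i)}{p_{X^i}(\lambda_i)}.\label{T}
\end{gather}
Note that $\int\nu_X=0$ for every $X$. For the moment $L$ is fixed and constants
may depend on it. Then $\nu_X$ and $T_i$ are bounded.

For a configuration $X$ of $N-1$ levels put $\xi'=\sqrt\beta\,[F(X)-\av{F}_N]$.
Equation (\ref{gnz}) and Taylor's formula give
\begin{align}
\av{T\Theta(\xi_f)}_N
&=\beta^{-1/2}\av{\int\!\nu_X(x)\,\Theta\big(\xi'+\sqrt\beta f(x)\big)dx}_{N-1}\nonumber\\
&=\av{\Theta'(\xi')\int\! f\nu_X}_{N-1}+O(\sqrt\beta).\label{first}
\end{align}
In the same way, since $\int p_X\to1$ in the mean,
$\av{\Theta'(\xi_f)}_N=\av{\Theta'(\xi')}_{N-1}+o(1)$.

We turn to $\av{T^2}_N$. The diagonal terms contribute $O(1/N\beta)\to0$. For the
others we integrate out two levels, which gives the exact formula
\begin{equation}
\av{T_1T_2}_N=\alpha_{N-2}
\av{\iint\nu_{X\cup y}(x)\,\nu_{X\cup x}(y)\,e^{\beta g(x-y)}dx\,dy}_{N-2}.\label{pair}
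\end{equation}
Let $\kappa=\min(1,\beta g)$. Then $\int\kappa=O(\beta)$. Also
$\int\kappa^2=o(\beta)$, by dominated convergence, since
$\kappa^2/\beta\le\kappa g$. From
$0\le\theta_X(x)-\theta_{X\cup y}(x)\le L\kappa(x-y)$ we see that
$\eta(x,y)=\nu_{X\cup y}(x)-\nu_X(x)$ satisfies
\[
|\eta(x,y)|\le C[\kappa(x-y)+\beta],\qquad\int\eta(x,y)\,dx=0 .
\]
Write $e^{\beta g}=1+(e^{\beta g}-1)$ in Eq.~(\ref{pair}). There are three
contributions.
\begin{enumerate}
\item By neutrality, the term $1$ gives exactly $\iint\eta(x,y)\eta(y,x)=o(\beta)$.
\item Where $\beta g\le1$ we have $e^{\beta g}-1=\beta g+O(\kappa^2)$. This region
gives $\beta\|\nu_X\|_g^2+o(\beta)$, uniformly in $X$.
\item Where $\beta g>1$ we use $|\nu_{X\cup y}(x)|e^{\beta g(x-y)}\le Cp_X(x)$. This
region gives at most $C\int\kappa^2\int p_X$, whose average is $o(\beta)$.
\end{enumerate}
We conclude that
\begin{equation}
\av{T^2}_N=\av{\|\nu_X\|_g^2}_{N-2}+o(1).\label{second}
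\end{equation}

It remains to take $L$ large. The set $\{0\le\theta\le L\}$ is compact and
metrizable in the weak topology of $L^2(I)$. On it, $\int f\nu$ and $\|\nu\|_g^2$,
with $\nu$ given in terms of $\theta$ by Eq.~(\ref{nu}), are continuous, because
convolution with $g$ is a compact operator. By Lemma~\ref{Lins}, every
subsequential limit in law $\theta$ of $\theta_X$ satisfies $0\le\theta\le\rho$ and
$\langle\int(\rho-\theta)\rangle\le C/\ln L$.

For such $\theta$ we have $|\nu|\le2\|\varphi\|_\infty\rho$, and $\nu\to\varphi\rho$
in $L^1$ as $\int(\rho-\theta)\to0$. Since $\|\rho\|_g<\infty$, dominated
convergence gives, for both values of $n$,
\[
\lim_{L\to\infty}\limsup_{N\to\infty}
\av{\Big|\int\! f\nu_X-\int\! f\varphi\rho\,\Big|
+\Big|\|\nu_X\|_g^2-\|\varphi\rho\|_g^2\Big|}_n=0 .
\]
For large $L$, Eqs.~(\ref{first}) and (\ref{second}) thus yield Eq.~(\ref{score})
with $v=\sigma_-^2(f)$. Theorem~\ref{T1} is proved.

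\subsection{Lower bound by displacement}

We now assume the hypotheses of Theorem~\ref{T2}. At fixed $\beta$ the bound
(\ref{dom}) is no longer sharp. We shall bound covariances of increasing
statistics from below, and then show by a sum rule that there is no room for an
excess. Write $\sigma=\sigma_+$, and $\sigma(f_1,f_2)$ for the bilinear form of
$\sigma^2$. Order the levels, $\lambda_1<\dots<\lambda_N$.

We need two classical inequalities. Convexity and monotonicity are also the basis
of Ref.~\cite{Bou}.

\emph{FKG inequality} \cite{FKG,KR}. If a density satisfies
$P(x\vee y)P(x\wedge y)\ge P(x)P(y)$, then increasing functions are non-negatively
correlated. Moreover, their conditional averages, given some of the coordinates,
are increasing in those coordinates. Our density has this property, with arbitrary
one-body factors, because $1_{t>0}e^{-\beta g(t)}$ is log-concave.

\emph{Brascamp-Lieb inequality} \cite{BL,BoL}. If the density is proportional to
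$e^{-\beta W}$ on an open convex set, where $W$ is $C^2$ with positive definite
Hessian $W''$, then $\beta\Var F\le\av{\nabla F\cdot(W'')^{-1}\nabla F}$.

For $j=J$ or $J_M$ define
\[
\mathcal D_{j,\rho}(\psi)=\tfrac12\iint j(x-y)[\psi(x)-\psi(y)]^2\rho(x)\rho(y),\qquad
Q_j(\psi)=\mathcal D_{j,\rho}(\psi)+\int V''\psi^2\rho .
\]
Let $\E_j$ stand for $\E$ or $\E_M$ accordingly, and let $\rho_\tau$ be a
mollification of $\rho$ on the scale $\tau$. The potential is eliminated by a
ground-state representation, as in Ref.~\cite{FLS}.

\begin{lemma}\label{Lgs}
Let $K\subset(a,b)$ be compact and $\epsilon>0$. For all small $\tau$,
\[
|Q_j(\psi)-\E_j(\rho_\tau\psi)|\le\epsilon\,\E_j(\rho_\tau\psi).
\]
This holds for $j=J$ and smooth $\psi$ supported in $K$, and for $j=J_M$ with
$M\ge M(\tau)$ and all $\psi\in L^2(K)$.
\end{lemma}

\begin{proof}
Let $\mathcal L_ju(x)=\int_0^\infty j(t)[2u(x)-u(x+t)-u(x-t)]dt$. Expanding the
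square gives
\[
\E_j(\rho_\tau\psi)=\mathcal D_{j,\rho_\tau}(\psi)+\int\psi^2\rho_\tau\,\mathcal L_j\rho_\tau .
\]
By (iv), $\mathcal L_J\rho_\tau=-(g*\rho_\tau)''$ is the mollification of $V''$ on
$K$. Also $\mathcal L_{J_M}\rho_\tau\to\mathcal L_J\rho_\tau$ uniformly as
$M\to\infty$. So the last term is $\int V''\psi^2\rho+o(1)\|\psi\|_2^2$ as
$\tau\to0$.

Let $K'\subset(a,b)$ be a compact neighbourhood of $K$. On $K'$ we have
$\rho_\tau/\rho\to1$ uniformly. The other pairs that contribute to $\mathcal D$ have
one point in $K$ and one outside $K'$. For them $j$ is bounded uniformly in $M$,
and $\rho_\tau\to\rho$ in $L^1$. Hence
$\mathcal D_{j,\rho}-\mathcal D_{j,\rho_\tau}=o(1)(\mathcal D_{j,\rho_\tau}+\|\psi\|_2^2)$.
By the identity above and Eq.~(\ref{coer}), the bracket is at most
$C\E_j(\rho_\tau\psi)$.
\end{proof}

\begin{lemma}\label{Lcov}
Let the tilts $h_N$ be bounded in $C^2(I)$.
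(a) Every $f\in C^2(I)$ admits scores of variance $\sigma^2(f)$.
(b) If $f_1,f_2\in C^2(I)$ are non-decreasing, then
$\liminf\beta\Cov(F_1,F_2)\ge\sigma(f_1,f_2)$.
\end{lemma}

\begin{proof}
(a) For $\psi\in C_c^\infty(a,b)$ let
$\partial_\psi=\sum_i\psi(\lambda_i)\partial/\partial\lambda_i$ and
\[
T=\frac{1}{N\sqrt\beta}\Big[\beta\,\partial_\psi W-\sum_i\psi'(\lambda_i)\Big],
\]
with the tilt included in $W$. The flow of $\partial_\psi$ preserves the order of
the levels. Changing variables along it gives
$\av{T\Psi}=\av{\partial_\psi\Psi}/N\sqrt\beta$. Differentiation under the integral
is allowed, also for $\Psi=T$, because the hypothesis on $g$ implies
$t|g'|+t^2g''\le Cg$ on $(0,D]$.

Taking $\Psi=\Theta(\xi_f)$ and using Lemma~\ref{Llln}(a), we get
$\av{T\Theta}=\av{\Theta'}\int f'\psi\rho+o(1)$. Taking $\Psi=T$, and using
$\av{T}=0$ for the vector field $\psi\psi'$, we get
\[
\av{T^2}=\frac{1}{N^2}\av{\sum_{i,j}W''_{ij}\psi(\lambda_i)\psi(\lambda_j)}
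+\frac{1}{N^2\beta}\av{\sum_i\psi'(\lambda_i)^2}.
\]
The Hessian is given by
\begin{equation}
v\cdot W''v=\sum_{i<j}J(\lambda_i-\lambda_j)(v_i-v_j)^2
+\sum_i(NV''-h'')(\lambda_i)v_i^2,\label{hess}
\end{equation}
so $\av{T^2}\to Q_J(\psi)$ by Lemma~\ref{Llln}(b). By Lemma~\ref{Lapp}(b) there is a
$u\in C_c^\infty(a,b)$ with $\int f'u=\E(u)$ arbitrarily close to $\sigma^2(f)$. Take
$\psi=u/\rho_\tau$ with $\tau$ small and apply Lemma~\ref{Lgs}.

(b) Fix $\delta>0$ and put $f_\pm=f_1\pm f_2$. Let $\psi$ and $T$ be as in (a) for
$f_+$. Let $K\subset(a,b)$ be a compact interval whose interior contains the
support of $\psi$. Define quantiles $\gamma_i\in[a,b]$ by
$\int_a^{\gamma_i}\rho=i/N$. Call the index $i$ free if
$[\gamma_{i-1},\gamma_i]\subset K$, and frozen otherwise.

For any fixed $\eta>0$ the box $\{|\lambda_i-\gamma_i|<\eta\text{ for all }i\}$ has
negligible complement, by Lemma~\ref{Llln}. In the ensemble conditioned on the box,
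let $\Gamma(f_1,f_2)$ be the average conditional covariance of $\xi_{f_1}$ and
$\xi_{f_2}$, given the frozen levels. By FKG the two conditional averages are
non-negatively correlated. Therefore
\begin{equation}
\beta\Cov(F_1,F_2)+o(1)\ge\Gamma(f_1,f_2)
=\tfrac14[\Gamma(f_+,f_+)-\Gamma(f_-,f_-)].\label{pol}
\end{equation}

We bound $\Gamma(f_+,f_+)$ from below. Let $\Psi$ be the conditional average of
$\xi_{f_+}$. Regard it as a function of the frozen levels alone, equal to zero when
they are incompatible with the box. For small $\eta$ and large $N$ the windows of
the frozen levels avoid the support of $\psi$. So $\Psi$ is invariant under the
flow, and $\av{T\Psi}=0$. It follows that
\[
\Gamma(f_+,f_+)+o(1)=\av{(\xi_{f_+}-\Psi)^2}\ge2\av{T\xi_{f_+}}-\av{T^2}
\ge\sigma^2(f_+)-3\delta-o(1).
\]

We bound $\Gamma(f_-,f_-)$ from above. Let $v$ be a vector that vanishes at the
frozen indices. Let $\tilde v$ be the step function equal to $v_i$ on
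$(\gamma_{i-1},\gamma_i]$, and put $u=\rho_\tau\tilde v$. Replace $J$ by the smaller
kernel $J_M$ in Eq.~(\ref{hess}). Everywhere in the box, uniform continuity gives
\[
N^{-2}v\cdot W''v\ge Q_{J_M}(\tilde v)-o(1)\|\tilde v\|_2^2,\qquad
N^{-1}\sum_if_-'(\lambda_i)v_i=\int f_-'\tilde v\rho+o(1)\|\tilde v\|_2,
\]
where now $o(1)$ refers to $N\to\infty$ followed by $\eta\to0$, at fixed $M$.

Given $\epsilon>0$, choose $\tau$ small, then $M$ large, then $\eta$ small, then $N$
large. By Lemma~\ref{Lgs} and Eq.~(\ref{coer}),
\[
N^{-2}v\cdot W''v\ge(1-\epsilon)\E_M(u),\qquad
N^{-1}|v\cdot\nabla F_-|\le[\sigma_M(f_-)+\epsilon]\,\E_M(u)^{1/2}.
\]
Given the frozen levels, the free ones range over an open convex set. The
Brascamp-Lieb inequality yields
$\Gamma(f_-,f_-)\le[\sigma_M(f_-)+\epsilon]^2/(1-\epsilon)$. By
Lemma~\ref{Lapp}(a) this can be made less than $\sigma^2(f_-)+\delta$. Insert both
bounds in Eq.~(\ref{pol}) and let $\delta\to0$.
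\end{proof}

\subsection{Upper bound by a sum rule}

Restrict the levels to $S_\epsilon$, with $\epsilon<1/3$. The preceding lemmas apply
on this interval too. Put $a'=a-2\epsilon$, $b'=b+2\epsilon$ and
\[
h_\epsilon(x)=g(b'-x)-g(x-a'),\qquad
h_\epsilon'(x)=\int_{y\notin(a',b')}J(y-x)\,dy\ge c .
\]
Tilting by $h_\epsilon$ amounts to moving an external charge from $b'$ to $a'$. Let
$\Lambda=\sum_i\lambda_i$, and indicate the tilt by a superscript. We claim that
\begin{equation}
\av{\Lambda}^{h_\epsilon}-\av{\Lambda}^0\le b-a+2\epsilon .\label{sum}
\end{equation}

Consider $N+1$ levels $y_0<\dots<y_N$ in $S_\epsilon$, tilted by $g(b'-x)$. Given
$y_0$, the others form the ensemble tilted by $h_\epsilon$, with the extra one-body
factor $1_{x>y_0}e^{-\beta[g(x-y_0)-g(x-a')]}$. This factor is non-decreasing, by
convexity of $g$. So FKG gives
$\langle y_1+\dots+y_N\rangle\ge\av{\Lambda}^{h_\epsilon}$.

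Given $y_N$, the others form the untilted ensemble, with the non-increasing factor
$1_{x<y_N}e^{-\beta[g(y_N-x)-g(b'-x)]}$. So
$\langle y_0+\dots+y_{N-1}\rangle\le\av{\Lambda}^0$. Subtraction proves
Eq.~(\ref{sum}), since $y_N-y_0\le b-a+2\epsilon$.

The limiting covariance saturates this inequality:
\begin{equation}
\lim_{\epsilon\to0}\sigma(x,h_\epsilon)=b-a,\label{sat}
\end{equation}
where $x$ denotes the identity function. To see this, consider the symmetric
pure-jump L\'evy process with L\'evy measure $J(t)dt$, killed on leaving $(a,b)$.
We use three known facts.
\begin{enumerate}
\item Its Dirichlet form is $\E$ on the closure of $C_c^\infty(a,b)$
\cite[Sec.~4.4]{FOT}. By Lemma~\ref{Lapp}(b), its Green operator $G$ therefore
satisfies
\begin{equation}
\sigma(f_1,f_2)=\int_a^bf_1'\,Gf_2'\,dx.\label{green}
\end{equation}
\item By the Ikeda-Watanabe formula \cite{IW}, $Gh_\epsilon'(x)$ is the probability
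that the process started at $x$ lands outside $(a',b')$ when it first leaves
$(a,b)$.
\item A symmetric L\'evy process without Gaussian part does not creep, that is, it
does not pass a given level continuously \cite{Mil}, \cite[Sec.~VI.4]{Ber}. So it
lands exactly on $a$ or $b$ with probability zero. (If $\int J<\infty$ this is
evident, because the jumps have a density.)
\end{enumerate}
Hence $Gh_\epsilon'\uparrow1$, and Eq.~(\ref{sat}) follows.

Now pass from the tilt $0$ to $cx$, and then from $cx$ to $h_\epsilon$, along
straight lines. The derivative of $\av{\Lambda}$ along such a line is $\beta$ times
a covariance. On the second line it is the covariance of two increasing
statistics, since $h_\epsilon'\ge c$. By Lemma~\ref{Lcov}(b) and Fatou's lemma, that
line contributes at least $\sigma(x,h_\epsilon-cx)-o(1)$ to Eq.~(\ref{sum}). Thus
\[
\limsup\ c\int_0^1\beta\Var^{\,tcx}\Lambda\;dt
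\le c\,\sigma^2(x)+b-a+2\epsilon-\sigma(x,h_\epsilon).
\]
By Lemma~\ref{Llln}(c) the left-hand side is the same on $I$ as on $S_\epsilon$. We
return to $I$, let $\epsilon\to0$ and use Eq.~(\ref{sat}). It follows that there are
$t_N\in[0,1]$ such that $\limsup\beta\Var\Lambda\le\sigma^2(x)$ under the tilts
$t_Ncx$.

This bound for one statistic implies the bound for all, by a device of Newman
\cite{New}. If $f\in C^2(I)$ and $|f'|\le1$, then $x\pm f$ are non-decreasing. Under
the same tilts, Lemma~\ref{Lcov}(b) gives
\[
\beta\Var F=\beta\Var\Lambda-\beta\Cov(\Lambda+F,\Lambda-F)\le\sigma^2(f)+o(1).
\]
By scaling this holds for every $f\in C^2(I)$. Lemmas \ref{Lcov}(a) and
\ref{Lstein}, applied to linear combinations, show that $(\xi_f,\xi_x)$ converges to
a Gaussian vector with covariance $\sigma$.

The untilted ensemble has density proportional to $\exp(-\sqrt\beta\,t_Nc\,\xi_x)$
with respect to the tilted one. Every subsequence has a further subsequence along
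which $\sqrt\beta\,t_N$ converges, and Eq.~(\ref{sub}) allows us to pass to the limit
there. An exponential weight shifts the mean of a Gaussian vector and leaves its
covariance unchanged. This proves Theorem~\ref{T2} for $f\in C^2(I)$. The general
case follows by approximating $f'$ in $L^2$, with the help of Eq.~(\ref{sub}) and
$\sigma^2(f)\le\|f'\|_2^2/c$.

\subsection{Special cases}

For a single band, Eq.~(\ref{green}) says that
$\beta K_2\to-\partial_x\partial_yG(x,y)$. For $g=|t|^{-s}/s$ with $0<|s|<1$, and for
$g=-\ln|t|$ with $s=0$, the L\'evy process is stable of index $1+s$, with symbol
$\pi|k|^{1+s}/[\Gamma(1+s)\cos(\pi s/2)]$. Its Green function is known \cite{BGR}:
\begin{gather}
G(x,y)=\frac{\Gamma(1+s)\cos(\pi s/2)}{2^{1+s}\pi\,\Gamma(\frac{1+s}{2})^2}\,
|x-y|^s\int_0^z\frac{t^{(s-1)/2}}{\sqrt{1+t}}\,dt,\label{riesz}\\
z=\frac{4(x-a)(b-x)(y-a)(b-y)}{(b-a)^2(x-y)^2}.\nonumber
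\end{gather}
At $s=0$ this is $\pi^{-2}\operatorname{arsinh}\sqrt z$, and differentiation gives
Eq.~(\ref{BZ}). For $s\ne0$ it is the inverse kernel calculated in other forms in
Refs.~\cite{Bee23,For}. For $g=-|t|$ we have $\E(u)=2\|u\|_2^2$, so that
$\beta\Var F\to\frac12\int_a^bf'^2dx$, as found in Ref.~\cite{FMS}.

For the Riesz gas with $0<s<1$, examples with several bands are plentiful. Take a
finite union $S$ of compact intervals and any density $\rho\in L^q(S)$, with
$q>1/(1-s)$, that is positive almost everywhere on $S$. Then
$V=-g*\rho+\operatorname{dist}(x,S)^2$ is continuous, and Theorem~\ref{T1} gives the
same Gaussian limit for all of these potentials.

For the same gas on $I=\mathbb R$, assumption (iv) holds automatically, with bounded
$\rho$, if $V$ is locally H\"older continuous with exponent $\gamma>1-s$. Let $\mu$
be the equilibrium measure and $U=g*\mu$. Frostman's conditions state that
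$U+V\le\ell$ on the support of $\mu$ and $U+V\ge\ell$ almost everywhere. So
$U(x)-U(y)\le C\min(1,|x-y|^\gamma)$ for $x$ in the support and almost every $y$.
The kernel $g$ is a multiple of $\int_0^\infty\pi_t\,dt$, where
$\pi_t(z)\le Ct|z|^{s-2}$ is the symmetric stable density of index $1-s$. Hence
$\int_0^t\pi_\tau*\mu(x)\,d\tau\propto U(x)-\pi_t*U(x)\le Ct$. The choice $t=r^{1-s}$
gives $\mu([x-r,x+r])\le Cr$. Thus $\mu$ has a bounded density and $U$ is
continuous, which implies (iv).

\section{Conclusion}

For the ensembles of Theorem~\ref{T2}, and for the finite-band ensembles of
Theorem~\ref{T1}, the smoothed correlator is determined by the interaction and by
the positions of the bands. Neither proof uses the way in which the density
vanishes or diverges at an edge, apart from the $L^q$ condition in
Theorem~\ref{T1}. Fixed, free and degenerate boundaries are covered together.

The number of bands matters in different ways in the two regimes. In
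Eq.~(\ref{sp}) the value of $u$ in a gap is a free real parameter, which represents
the charge carried across that gap. Apply Theorem~\ref{T1} to a test function equal
to one near one band and zero near the others. For the Riesz gas at
$\beta\propto N^{-s}$ it shows that the band populations are Gaussian, with
variance of order $N^s$. The discreteness that spoils the inverse-kernel rule for
the logarithmic gas at fixed $\beta$ is therefore absent. If the hypotheses of
Theorem~\ref{T1} hold but $\sigma_-(f)<\sigma_+(f)$, we have only the bounds
(\ref{two}), and the limit law remains open.

Finally, the convergence of moments implies that all cumulants of $\xi_f$ beyond the
second tend to zero. Under the hypotheses that give the Gaussian limit, this proves
that the smoothed higher-order correlators vanish on the scale of the fluctuations,
as argued for logarithmic repulsion in Refs.~\cite{Bee94,Pol}.

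\begin{thebibliography}{99}
\bibitem{Bee94} C. W. J. Beenakker, Nucl. Phys. B {\bf 422}, 515 (1994); cond-mat/9310010.
\bibitem{BZ} E. Br\'ezin and A. Zee, Nucl. Phys. B {\bf 402}, 613 (1993).
\bibitem{AJM} J. Ambj{\o}rn, J. Jurkiewicz, and Yu. M. Makeenko, Phys. Lett. B {\bf 251}, 517 (1990).
\bibitem{Joh} K. Johansson, Duke Math. J. {\bf 91}, 151 (1998).
\bibitem{BG1} G. Borot and A. Guionnet, Commun. Math. Phys. {\bf 317}, 447 (2013).
\bibitem{BLS} F. Bekerman, T. Lebl\'e, and S. Serfaty, arXiv:1706.09663.
\bibitem{LLW} G. Lambert, M. Ledoux, and C. Webb, arXiv:1706.10251.
\bibitem{BGK} G. Borot, A. Guionnet, and K. K. Kozlowski, Int. Math. Res. Not. {\bf 2015}, 10451.
\bibitem{Pas} L. Pastur, J. Math. Phys. {\bf 47}, 103303 (2006).
\bibitem{Shc} M. Shcherbina, J. Stat. Phys. {\bf 151}, 1004 (2013).
\bibitem{BG2} G. Borot and A. Guionnet, arXiv:1303.1045.
\bibitem{FMS} A. Flack, S. N. Majumdar, and G. Schehr, arXiv:2211.11850.
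\bibitem{Bee23} C. W. J. Beenakker, arXiv:2212.02117.
\bibitem{LDS} P. Le Doussal and G. Schehr, arXiv:2408.04437.
\bibitem{For} P. J. Forrester, arXiv:2604.25078.
\bibitem{Bou} J. Boursier, arXiv:2112.05881.
\bibitem{PS} L. Peilen and S. Serfaty, arXiv:2511.18623.
\bibitem{KL} B. Klartag and J. Lehec, Studia Math. {\bf 247}, 85 (2019).
\bibitem{HKS} D. Halikias, B. Klartag, and B. A. Slomka, Ann. Fac. Sci. Toulouse Math. {\bf 30}, 267 (2021); arXiv:1911.04392.
\bibitem{NZ} X. X. Nguyen and H. Zessin, Math. Nachr. {\bf 88}, 105 (1979); H.-O. Georgii, Commun. Math. Phys. {\bf 48}, 31 (1976).
\bibitem{HS} C. Hainzl and R. Seiringer, Lett. Math. Phys. {\bf 55}, 133 (2001).
\bibitem{FKG} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. {\bf 22}, 89 (1971).
\bibitem{KR} S. Karlin and Y. Rinott, J. Multivariate Anal. {\bf 10}, 467 (1980).
\bibitem{BL} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. {\bf 22}, 366 (1976).
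\bibitem{BoL} S. G. Bobkov and M. Ledoux, Geom. Funct. Anal. {\bf 10}, 1028 (2000).
\bibitem{FLS} R. L. Frank, E. H. Lieb, and R. Seiringer, J. Amer. Math. Soc. {\bf 21}, 925 (2008).
\bibitem{FOT} M. Fukushima, Y. Oshima, and M. Takeda, {\em Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. (de Gruyter, Berlin, 2011).
\bibitem{IW} N. Ikeda and S. Watanabe, J. Math. Kyoto Univ. {\bf 2}, 79 (1962).
\bibitem{Mil} P. W. Millar, Trans. Amer. Math. Soc. {\bf 178}, 459 (1973).
\bibitem{Ber} J. Bertoin, {\em L\'evy Processes} (Cambridge University Press, Cambridge, 1996).
\bibitem{New} C. M. Newman, Commun. Math. Phys. {\bf 74}, 119 (1980).
\bibitem{BGR} R. M. Blumenthal, R. K. Getoor, and D. B. Ray, Trans. Amer. Math. Soc. {\bf 99}, 540 (1961).
\bibitem{Pol} H. D. Politzer, Phys. Rev. B {\bf 40}, 11917 (1989).
\end{thebibliography}
\end{document}
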